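\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\bT{{\mathbf\Theta}}
\def\bO{{\mathbf\Omega}}
\def\bQ{{\mathbf Q}}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bZ{{\mathbf Z}}
\def\bI{{\mathbf I}}
\def\E{{\mathbb E}}
\def\cG{{\cal G}}
\def\cL{{\cal L}}
\def\ov{{\rm ov}}
\def\aff{{\rm aff}}

\title{The Critical Degree for Learning\\ Fused Multiple Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fused multiple graphical lasso rests on the premise that an edge can be estimated from all the adjacent graphs that share it, no matter when the other edges change. We determine when any estimator can realize this premise. Consider a sequence of well-conditioned Gaussian graphical models with $p$ nodes, maximum degree $d$ and minimum edge strength $\kappa$. One sample is drawn from each model, and each entry of the precision matrix keeps its value for at least $L$ consecutive models. A graph that never changes needs about $L_0=\kappa^{-2}\log p$ samples, whatever its degree. We prove that changing graphs undergo a phase transition at the degree $d_0=\kappa^{-3/2}\log p$. Above it, every estimator needs $L\gtrsim L_0(d/d_0)^{2/3}$, because small shifts in the change times of many edges can imitate an edge that lasts for $L$ steps. Below it, a polynomial-time method recovers the graphs at the rate $L_0$. Both this rate and the critical degree are sharp up to powers of $\log(1/\kappa)$.
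\end{abstract}

\section{Introduction}

A Gaussian graphical model records the conditional dependencies among $p$ variables as the nonzero entries of a precision matrix. The cost of learning one such graph is well understood. Suppose that the spectrum is bounded above and below, and that every edge has strength at least $\kappa$. Then order $L_0=\kappa^{-2}\log p$ samples are necessary \cite{WWR}, and exhaustive neighborhood search attains this order \cite{Wai}. The degree does not appear, since the spectral bound already limits it to $O(\kappa^{-2})$.

Networks often come in an ordered sequence, such as brain networks along the progression of a disease. Yang, Lu, Shen, Wonka and Ye \cite{FMGL} proposed the fused multiple graphical lasso (FMGL) for this setting; see also \cite{DWW,Hal}. Its penalty acts on each entry separately, so every edge may have its own change times. They derived an exact screening rule for FMGL and observed that it finds more true edges from few samples than separate estimation does. A basic question lies behind this observation. \emph{If an edge is shared by $L$ adjacent graphs, is it as easy to learn as if one fixed graph had been sampled $L$ times?}

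The existing guarantees concern other regimes. Kolar and Xing \cite{KX}, Gibberd and Roy \cite{GR}, and Li et al.\ \cite{LWR} require long stretches on which a whole neighborhood, or the whole matrix, is constant. Zhou et al.\ \cite{ZLW} assume smooth variation. Fattahi and G\'omez \cite{FG} allow entrywise changes, but need either at least order $\log p$ samples from every graph or smoothness in time. When edges change at different times, a neighborhood may change every $L/d$ steps and the matrix may change at every step.

We show that the answer depends on the degree, and we locate the transition. Up to powers of $\log(1/\kappa)$, the answer is yes exactly when
\[
d\ \lesssim\ d_0=\kappa^{-3/2}\log p .
\]
The exponent $3/2$ lies strictly between the exponent $1$ permitted by diagonal dominance and the exponent $2$ permitted by a bounded spectrum. To our knowledge, neither this transition nor the obstruction that causes it has appeared in the literature.

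The obstruction can be described informally. Let two nodes acquire $d$ common neighbors during $L$ steps. For each neighbor, the two new edges appear either together or $b$ steps apart. The delay alters the marginal precision between the two nodes by about $\kappa^2db/L$. For $b\approx L/(\kappa d)$, this cancels a direct edge of strength $\kappa$. Since a change time is uncertain by about $\kappa^{-2}$ steps, one neighbor turns out to carry information only of order $(\kappa^2b)^3$ about the delay. The total information, $\kappa^3L^3/d^2$, reaches $\log p$ at $L=L_0$ only if $d\lesssim d_0$.

The matching method has to overcome the same effect. A test that plugs in an estimate of the other edges has the usual bias bound $d\log p/L$, which at $L=L_0$ is useful only for $d\lesssim1/\kappa$. Instead of relying on the estimated change times, we surround each of them by a geometric grid and project out all changes on these grids. An iterated screening scheme finds the neighbors to be included.

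Several ideas are borrowed. Regressing a pair of nodes on the others, and the bias bound above, are due to Ren et al.\ \cite{RSZZ}. Their lower bound uses edges too weak to be detected, which our model excludes. Mixture-against-mixture lower bounds for functionals appear in \cite{Rob}, and projection on many regressors appears in \cite{DN,CJN}. Iterated screening goes back to \cite{FL}. Our two lasso estimates follow the arguments of \cite{vdG} and \cite{BRT}.

\subsection{Notation}

Matrices are written in bold, and $[K]=\{1,\dots,K\}$. The Euclidean norm of a vector and the size of a set are both written $|\cdot|$. The letters $c,C$ denote positive constants that depend only on the spectral bound $M$ introduced below, and may change between occurrences. Throughout,
\[
\tau=\log(2/\kappa),\qquad \ell=\log(pK).
\]
For probability densities $P,Q$, put $\ov(P,Q)=\int\min(P,Q)$ and $\aff(P,Q)=\int\sqrt{PQ}$. The overlap $\ov$ is the least sum of the two error probabilities of a test. The affinity $\aff$ is multiplicative over products, and $\ov\ge\aff^2/2$ by the Cauchy--Schwarz inequality.

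Section~\ref{s:model} gives the model and the main theorem. Section~\ref{s:lower} proves the lower bound, Section~\ref{s:upper} develops the method, and Section~\ref{s:concl} concludes.

\section{Fused multiple graphical models}\label{s:model}

We observe independent vectors $x^{(k)}\sim N(0,(\bT^{(k)})^{-1})$ in $\mathbb R^p$, $k\in[K]$. Fix $M\ge2$, and let $p\ge2$, $d\ge1$, $0<\kappa\le1/2$ and $L\le K$. The class $\cG=\cG(p,K,d,\kappa,L)$ consists of the sequences with the following properties.
\begin{itemize}
\item[(i)] $M^{-1}\bI\preceq\bT^{(k)}\preceq M\bI$ for all $k$.
\item[(ii)] Each row of each $\bT^{(k)}$ has at most $d$ nonzero off-diagonal entries, all of absolute value at least $\kappa$.
\item[(iii)] For each $i\le j$, the set $[K]$ can be partitioned into intervals of length at least $L$ on which $\bT_{ij}^{(k)}$ is constant.
\end{itemize}
The partitions in (iii) are unknown and may be different for every entry. We assume no incoherence condition and no minimum size for a change between two nonzero values.

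Exact change times cannot be learned from one sample per graph, so a tolerance is needed. An estimator outputs a graph for every $k$. It \emph{succeeds} if it decides correctly whether $\bT^{(k)}_{ij}\ne0$ for all $i\ne j$ and all $k$ such that this entry is constant on $\{k'\in[K]:|k'-k|\le L/4\}$.

\begin{theorem}\label{t:main}
Let $L_0=\kappa^{-2}\log p$ and $d_0=\kappa^{-3/2}\log p$. There are absolute constants $c_0,\kappa_0>0$ and a constant $C_0=C_0(M)$ for which the following statements hold.
\begin{itemize}
\item[(a)] Let $\kappa\le\kappa_0$, $2\le d\le c_0\kappa^{-2}$, $p\ge\kappa^{-4}$ and $K\ge4L$. If
\begin{equation}\label{e:low}
L\le c_0L_0\big(1+(d/d_0)^{2/3}\big),
\end{equation}
then every estimator succeeds with probability at most $1/p$ on some sequence in $\cG$.
\item[(b)] Let $R=\lceil\log_2(2+d\kappa\tau)\rceil$. If
\begin{equation}\label{e:up}
L\ge C_0R\left(\frac{\log(pK)}{\kappa^2}+\frac{\tau^3d}{\sqrt\kappa}\right),
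\end{equation}
then Algorithm~1, which is given $d,\kappa,M$ and runs in polynomial time, succeeds with probability at least $1-1/(pK)$ on every sequence in $\cG$.
\end{itemize}
\end{theorem}

To see the transition, take $K=p$ in the range of (a). Let $L^*$ be the least $L$ for which some estimator succeeds with probability at least $1/2$ throughout $\cG$. Since $R\le C\tau$ and $d/\sqrt\kappa=L_0d/d_0$, the theorem gives
\begin{equation}\label{e:both}
c\left(1+\Big(\frac d{d_0}\Big)^{2/3}\right)\ \le\ \frac{L^*}{L_0}\ \le\ C\tau\left(1+\tau^3\frac d{d_0}\right).
\end{equation}
Thus $L^*/L_0$ is bounded by a power of $\tau$ if and only if $d/d_0$ is. For $d\le1/(\kappa\tau)$ we have $R\le2$, and $L^*$ is of order $L_0$ exactly. For $d$ of order $\kappa^{-2}$, edges must last at least order $\kappa^{-7/3}$ steps. Above the critical degree the two sides of \eqref{e:both} differ, and we do not determine the order of $L^*$ there.

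\section{The lower bound for fused multiple graphical models}\label{s:lower}

This section proves Theorem~\ref{t:main}(a). We describe two random networks, compare them in two lemmas, and complete the proof at the end of the section. All constants here are absolute, and $c_0,\kappa_0$ are taken sufficiently small. The main case is
\begin{equation}\label{e:case}
L>L_0/10,\qquad \kappa^3L^3\le8c_0^3d^2\log p .
\end{equation}
These inequalities imply $L\ge\kappa^{-2}$ and $(\kappa L/d)^2\le80c_0^3\kappa\le\kappa$. Define
\[
b=\Big\lceil\frac{12L}{\kappa d}\Big\rceil,\quad \gamma=\kappa^2b,\quad r=\Big\lfloor\frac1\gamma\Big\rfloor,\quad G=\Big\lceil\frac L{rb}\Big\rceil,\quad D=r\Big\lceil\frac2\kappa\Big\rceil,\quad \theta=\frac{\kappa^2D}{2r}.
\]
Then $1/\kappa\le b\le13L/(\kappa d)$ and $\gamma\le13\sqrt\kappa$. It follows that
\begin{equation}\label{e:par}
\tfrac12\le r\gamma\le1,\qquad L\le Grb\le2L,\qquad GD\le\frac{2L}b\cdot\frac3\kappa\le\frac d2,\qquad \kappa\le\theta\le2\kappa .
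\end{equation}

Divide the window $W=\{L+1,\dots,L+Grb\}$ into $G$ consecutive \emph{segments}, each made of $r$ consecutive \emph{blocks} of length $b$. The network has two hubs, numbered $1$ and $2$, and $D$ auxiliary nodes for each segment. All diagonal entries equal $1$. An auxiliary node $j$ is joined only to the hubs, with
\[
\big(\bT^{(k)}_{1j},\bT^{(k)}_{2j}\big)^T=-\kappa\,w_j(k),\qquad w_j(k)\in\{0,1\}^2 .
\]
Independently of the other nodes, $j$ picks a uniform block of its segment and tosses a fair coin. We set $w_j=(0,0)^T$ before that block and $w_j=(1,1)^T$ after it. The rest depends on the hypothesis.
\begin{itemize}
\item[$H_0$:] On the chosen block, $w_j$ is $(0,0)^T$ or $(1,1)^T$ according to the coin. The hubs are never adjacent.
\item[$H_1$:] On the chosen block, $w_j$ is $(1,0)^T$ or $(0,1)^T$ according to the coin. The entry $\bT_{12}^{(k)}$ equals $-\theta$ on $W$ and $0$ elsewhere.
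\end{itemize}
The off-diagonal part has spectral norm at most $\kappa\sqrt d+2\kappa\le1/2$. By \eqref{e:par} and $K\ge4L$, every realization satisfies (i)--(iii). Let $P_0,P_1$ be the laws of the data under $H_0,H_1$.

Write $y^{(k)}=(x_1^{(k)},x_2^{(k)})^T$. Given the $w_j$, this vector has precision matrix
\[
\bO_k=\begin{pmatrix}1&\bT^{(k)}_{12}\\ \bT^{(k)}_{12}&1\end{pmatrix}-\kappa^2\sum_jw_j(k)w_j(k)^T\ \succeq\ \tfrac12\bI,
\]
and the auxiliary nodes satisfy
\begin{equation}\label{e:child}
x_j^{(k)}=\kappa\langle w_j(k),y^{(k)}\rangle+\text{independent }N(0,1)\text{ noise}.
\end{equation}
The mean $\bar\bO_k=\E\bO_k$ is \emph{the same under both hypotheses}. This is clear outside $W$. At a time in $W$, an average of $D/r$ nodes are in their chosen block. For such a node, $\E w_jw_j^T$ has diagonal entries $1/2$ under both hypotheses. Its off-diagonal entry is $1/2$ under $H_0$ and $0$ under $H_1$. The resulting difference $\kappa^2D/(2r)$ is exactly the weight $\theta$ of the direct edge.

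For $\iota\in\{0,1\}$, define an auxiliary law $Q_\iota$ as follows. Draw the $w_j$ as in $H_\iota$. Independently of them, draw independent vectors $y^{(k)}\sim N(0,\bar\bO_k^{-1})$. Then generate the other nodes by \eqref{e:child}.

\begin{lemma}\label{l:dec}
For every event $A$ and $\iota\in\{0,1\}$, we have $Q_\iota(A)^2\le2P_\iota(A)$.
\end{lemma}

\begin{proof}
Regard both laws as joint laws of the data and the $w_j$. By the Cauchy--Schwarz inequality, it suffices to show that $\int Q_\iota^2/P_\iota\le2$. Put $\mathbf E_k=\bar\bO_k^{-1/2}(\bO_k-\bar\bO_k)\bar\bO_k^{-1/2}$. Its spectral norm is at most $4\kappa^2D\le1/2$. A Gaussian integration gives
\[
\int\frac{Q_\iota^2}{P_\iota}=\E\prod_{k\in W}\det(\bI-\mathbf E_k^2)^{-1/2}\le\E\exp\Big(4\sum_{k\in W}\|\bO_k-\bar\bO_k\|_F^2\Big).
\]
At time $k$, only the $D$ nodes of the current segment have random $w_j(k)$. Hence the last expectation factors over segments. Each entry of $\bO_k-\bar\bO_k$ has the form $-\kappa^2S$, where $S$ is a centered sum of $D$ independent indicators. Hoeffding's bound $\E e^{tS}\le e^{Dt^2/8}$, integrated over a Gaussian $t$, gives $\E e^{sS^2}\le(1-sD/2)^{-1/2}$ for $0\le s<2/D$.

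A segment contributes $4rb\le4\kappa^{-2}$ such entries. By Jensen's inequality, its factor is at most
\[
\max_S\E e^{16\kappa^2S^2}\le(1-8\kappa^2D)^{-1/2}.
\]
The product over the segments is at most $(1-8\kappa^2GD)^{-1/2}\le2$.
\end{proof}

Under $Q_\iota$, the auxiliary nodes are independent given the hubs. The next lemma bounds the information in one of them, and is the source of the exponent $3/2$. Let $z_1,\dots,z_r$ be independent standard Gaussian vectors in $\mathbb R^b$, and put $\cL_t(w)=\exp(\langle w,z_t\rangle-|w|^2/2)$.

\begin{lemma}\label{l:cube}
Let $u_t,v_t\in\mathbb R^b$ satisfy $|u_t|^2,|v_t|^2\le4\gamma$ for $t\in[r]$. Put $\Pi_t=\prod_{s>t}\cL_s(u_s+v_s)$ and
\[
f_0=\frac1{2r}\sum_{t=1}^r\big[1+\cL_t(u_t+v_t)\big]\Pi_t,\qquad
f_1=\frac1{2r}\sum_{t=1}^r\big[\cL_t(u_t)+\cL_t(v_t)\big]\Pi_t .
\]
Then $\E(\sqrt{f_0}-\sqrt{f_1})^2\le C\gamma^3$.
\end{lemma}

\begin{proof}
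Write $\|\cdot\|_a$ for the $L^a$ norm of a random variable. For real $a$ we have $\E\cL_t(w)^a=e^{a(a-1)|w|^2/2}$. Also $\sum_t|u_t+v_t|^2\le16r\gamma\le16$. Hence $\|\Pi_t\|_4$ and $\|1/\Pi_t\|_2$ are at most $C$ for $0\le t\le r$. Since $f_0$ is a convex combination of these products, Jensen's inequality gives $\|1/f_0\|_2\le C$.

We have $f_0-f_1=(2r)^{-1}\sum_tY_t\Pi_t$, where
\begin{align*}
Y_t&=1+\cL_t(u_t+v_t)-\cL_t(u_t)-\cL_t(v_t)\\
&=\int_0^1\!\!\int_0^1\big(\langle u_t,z_t-w\rangle\langle v_t,z_t-w\rangle-\langle u_t,v_t\rangle\big)\cL_t(w)\Big|_{w=\alpha u_t+\alpha'v_t}\,d\alpha\,d\alpha' .
\end{align*}
H\"older's inequality gives $\|Y_t\|_4\le C|u_t||v_t|\le C\gamma$. Moreover, $Y_t$ has mean zero and is independent of $z_{t+1},\dots,z_r$. So the terms $Y_t\Pi_t$, in the order $t=r,\dots,1$, are martingale differences. For martingale differences $X_t$, Burkholder's inequality \cite{Bur} implies $\|\sum X_t\|_4^2\le C\sum\|X_t\|_4^2$. Thus $\|f_0-f_1\|_4^2\le C\gamma^2/r\le C\gamma^3$, and
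\[
\E(\sqrt{f_0}-\sqrt{f_1})^2\le\E\frac{(f_0-f_1)^2}{f_0}\le\|f_0-f_1\|_4^2\,\|1/f_0\|_2\le C\gamma^3. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
We first find two hypotheses on at most $d+1$ nodes such that
\begin{equation}\label{e:ov}
\ov(P_0,P_1)\ge p^{-1/4}.
\end{equation}

{\bf The case $L\le L_0/10$.} Use two nodes with unit diagonal. Under $H_0$ they are never adjacent. Under $H_1$ their entry is $-\kappa$ on $W=\{L+1,\dots,2L\}$ and zero elsewhere. Each time in $W$ contributes an affinity of at least $(1-\kappa^2)^{1/4}\ge e^{-\kappa^2}$. Hence $\ov(P_0,P_1)\ge p^{-1/5}/2\ge p^{-1/4}$.

{\bf The case $L>L_0/10$.} For $c_0\le1/20$, \eqref{e:low} implies \eqref{e:case}, so we can use the construction above. The hubs have the same law under $Q_0$ and $Q_1$, with variances at most $2$. There are at most $\kappa^{-2}$ blocks, each of length $b\ge1/\kappa$. By a chi-square tail bound, with probability at least $1/2$, both hubs have sum of squares at most $4b$ on every block.

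Fix such a path of the hubs and consider an auxiliary node. Outside its segment, its law does not depend on the hypothesis or on its random choices. On its segment, its density with respect to the standard Gaussian is $f_\iota$ of Lemma~\ref{l:cube}. Here $u_t$ and $v_t$ are $\kappa$ times the observations of the two hubs on block $t$. Its affinity is therefore at least $e^{-C\gamma^3}$. Multiplying over the nodes and using \eqref{e:case}, we obtain
\[
\aff(Q_0,Q_1)\ge\tfrac12e^{-Cd\gamma^3}\ge\tfrac12e^{-C\kappa^3L^3/d^2}\ge\tfrac12p^{-Cc_0^3}.
\]
By Lemma~\ref{l:dec}, every event $A$ satisfies
\[
P_0(A)+P_1(A^c)\ge\tfrac14\big(Q_0(A)+Q_1(A^c)\big)^2\ge\tfrac1{16}\aff(Q_0,Q_1)^4 .
\]
This proves \eqref{e:ov} for small $c_0$ and $\kappa_0$.

{\bf Independent copies.} Since $d+1\le\sqrt p$, we can place $\lfloor\sqrt p\rfloor$ independent copies on disjoint sets of nodes. The remaining nodes are isolated, with unit diagonal. Choose the hypothesis of each copy by a fair coin. A successful estimator reveals all these coins through its graph at the midpoint of $W$. The coins are independent given the data, so the probability of guessing all of them is at most $(1-p^{-1/4}/2)^{\lfloor\sqrt p\rfloor}\le1/p$. Some sequence in $\cG$ has success probability no larger than this average.
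\end{proof}

In this construction all partial correlations are nonnegative. The estimator may even be told every other edge, its weight, and its change time to within $\kappa^{-2}$ steps. The loss above $d_0$ is caused by the remaining uncertainty in the change times alone.

\section{Projection method}\label{s:upper}

This section proves Theorem~\ref{t:main}(b). Every row of $\bT^{(k)}$ has norm at most $M$, so we may assume that $d\le M^2\kappa^{-2}$. Then $R\le C\tau$.

Three large constants $q,C_1,C_2$ will be chosen, in this order, with $q\ge2$ a power of two and $C_1\ge q$. The constants $c,C$ do not depend on them. A constant $C'$ may depend on $q$ and $C_1$, but not on $C_2$. Let $N$ be the least power of two with $N\ge C_1/\kappa$. Let $h$ be the least integer such that
\[
m:=Nh\ge C_2\big(\ell\kappa^{-2}+\tau^3d\kappa^{-1/2}\big),\qquad\text{and put}\qquad \eta=\frac{2000\,qR^2d\log N}{m}.
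\]
We have $\eta\le C'/C_2$ and $d\ell/m\le M^2/C_2$. So we may assume that $\eta\le1$ and that $m/q$ is a large multiple of $d\ell$. For large $C_0$, condition \eqref{e:up} gives $L\ge50(2R+3)m$.

Cut $[K]$ into consecutive \emph{cells} of length $(2R+3)m$, ignoring a shorter remainder. Cut each cell into $N$ equal consecutive \emph{slots}. Distribute the times among $2R+3$ \emph{batches}, so that each batch receives $h$ times from every slot. Each stage of the method uses a new batch and is analyzed conditionally on the earlier ones. ``With high probability'' means with conditional probability at least $1-(pK)^{-4}$. Sums over $k$ run over the $m$ times of one batch in one cell.

Fix a node $i$. Call a cell $I$ \emph{clean} for $i$ if $\bT_{ii}^{(k)}$ is constant on it. In a clean cell, $y_k=x_i^{(k)}$ and $z_k=(x_j^{(k)})_{j\ne i}$ satisfy
\[
y_k=\langle z_k,\beta(k)\rangle+\varepsilon_k,\qquad \beta_j(k)=-\bT^{(k)}_{ij}/\bT^{(k)}_{ii}.
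\]
The errors are independent $N(0,\sigma^2)$ variables, independent of the $z_k$. Both $\sigma^2$ and the eigenvalues of ${\rm Cov}(z_k)$ lie in $[1/M,M]$, and $|\beta(k)|\le M^2$. Each $\beta_j$ changes at most once in $I$, so each of its values is attained at an end of $I$. Consequently at most $2d$ of the $\beta_j$ are nonzero, $\sum_j\max_k\beta_j(k)^2\le2M^4$, and the squares of the jumps sum to at most $4M^4$.

A \emph{slot function} is a function on $I$ that is constant on each slot. Its norm is given by $\|v\|^2=\sum_k|v(k)|^2$, which is the same for all batches. For a set $T$ of nodes other than $i$, the function $v_T$ is obtained by setting the coordinates outside $T$ to zero. Let $\bar\beta$ be the slot function that agrees with $\beta$ at the first time of each slot. Then
\begin{equation}\label{e:slot}
\sum_k|\beta(k)-\bar\beta(k)|^2\le4M^4h .
\end{equation}
In any cell, the mass of the neighbors missed by $T$ is
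\[
e=e_I(T)=m\sum_{j\notin T\cup\{i\}}\max_{k\in I}\big(\bT^{(k)}_{ij}\big)^2 .
\]
We will also use a standard chi-square bound. If $\zeta$ has independent centered Gaussian entries with variances at most $C$, then with high probability
\begin{equation}\label{e:chi}
|\zeta|^2\le2\E|\zeta|^2+C\ell .
\end{equation}

The first step is a rough estimate of $\beta$. Let $\|v\|_H$ be the sum of the absolute coefficients of all coordinates of $v$ in the Haar basis on the $N$ slots, normalized for $\|\cdot\|$. The \emph{pilot estimate on $T$} is
\begin{equation}\label{e:pilot}
\hat\beta\in\arg\min\Big\{\sum_k|y_k-\langle z_k,v(k)\rangle|+\rho\|v\|_H:\ v=v_T,\ \max_k|v(k)|\le M^2\Big\}.
\end{equation}
The minimum is over slot functions, and $\rho$ is a sufficiently large constant times $\sqrt{\log(2|T|N)}$.

\begin{lemma}\label{l:pilot}
In a clean cell, with high probability,
\[
\|\hat\beta-\bar\beta_T\|^2\le C\big(d\log N\log(2|T|N)+\ell+h+e\big).
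\]
\end{lemma}

\begin{proof}
Let $F(v)$ be the sum in \eqref{e:pilot}. For a deterministic vector $\delta$,
\[
\E|\varepsilon_k-\langle z_k,\delta\rangle|=\sqrt{2/\pi}\,\big(\sigma^2+\delta^T{\rm Cov}(z_k)\delta\big)^{1/2}.
\]
Hence, for feasible $v$, the difference $\E F(v)-\E F(\beta)$ lies between two constant multiples of $\sum_k|v(k)-\beta(k)|^2$. Together with \eqref{e:slot}, this shows that for feasible $\bar\beta_T+\Delta$,
\begin{equation}\label{e:curv}
\E F(\bar\beta_T+\Delta)-\E F(\bar\beta_T)\ge c\|\Delta\|^2-C(h+e).
\end{equation}

For $u>0$, let ${\cal D}$ be the set of slot functions $\Delta=\Delta_T$ with $\|\Delta\|\le u$ and $\rho\|\Delta\|_H\le u^2$. Let $S$ be the supremum over ${\cal D}$ of the absolute deviation of $F(\bar\beta_T+\Delta)-F(\bar\beta_T)$ from its mean. Each summand of this difference is a $1$-Lipschitz function of $\langle z_k,\Delta(k)\rangle$ that vanishes at zero. The symmetrization and contraction inequalities \cite[Lemma~6.3 and Theorem~4.12]{LT}, with the symmetry of $z_k$, give
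\[
\E e^{tS}\le\E e^{4tS'}\quad(t>0),\qquad S'=\sup_{\Delta\in{\cal D}}\Big|\sum_k\langle z_k,\Delta(k)\rangle\Big|.
\]
The last process is Gaussian, with variances at most $Mu^2$. Expanding $\Delta$ in the Haar basis gives $\E S'\le Cu^2\sqrt{\log(2|T|N)}/\rho$. Gaussian concentration gives $\E e^{4tS'}\le\exp(4t\E S'+8Mt^2u^2)$. By Markov's inequality and the choice of $\rho$, with high probability $S\le cu^2/2+Cu\sqrt\ell$. Here $c\le1$ is the constant in \eqref{e:curv}.

The function $\bar\beta_T$ has at most $s=2d(1+\log_2N)$ nonzero Haar coefficients, so
\[
\|\bar\beta_T\|_H-\|\bar\beta_T+\Delta\|_H\le2\sqrt s\|\Delta\|-\|\Delta\|_H .
\]
Suppose that $\hat\beta-\bar\beta_T\notin{\cal D}$. By convexity, some $\Delta$ on the boundary of ${\cal D}$ gives a feasible point whose objective is at most that of $\bar\beta_T$. Then
\[
cu^2\le c\|\Delta\|^2+\rho\|\Delta\|_H\le C(h+e)+2\rho\sqrt s\,u+cu^2/2+Cu\sqrt\ell .
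\]
This is false when $u^2$ is a large multiple of $\rho^2s+\ell+h+e$.
\end{proof}

The next step enlarges the pilot to a linear space that approximates $\bar\beta_T$ much better than the pilot does. Number the slot boundaries $0,\dots,N$. For $j\in T$, let $\tilde\beta_j$ be a slot function with at most one jump that is nearest to $\hat\beta_j$. Let $t_j$ be the position of its jump, or $0$ if it has none. The \emph{grid} $\Gamma_j$ consists of $0,t_j,N$ and all boundaries at distance $\lceil(1+\eta)^u\rceil$ from one of these three, $u=0,1,\dots$. It has at most $24\eta^{-1}\log N$ points.

Let $V$ be the space of slot functions $v=v_T$ such that each $v_j$ jumps only on $\Gamma_j$. We use this construction only for $|T|\le36R^2d$, in which case
\begin{equation}\label{e:dim}
\dim V\le m/(2q).
\end{equation}

\begin{lemma}\label{l:grid}
In a clean cell, there is $v\in V$ such that $\max_k|v(k)|^2\le2M^4$ and $\|v-\bar\beta_T\|^2\le8\eta\|\hat\beta-\bar\beta_T\|^2$.
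\end{lemma}

\begin{proof}
Take $v_j=\bar\beta_j$ if $\bar\beta_j$ is constant or jumps on $\Gamma_j$. Otherwise, let it jump by $J$ at the boundary $t$, and let $w\ge1$ be the distance from $t$ to $\{0,t_j,N\}$. The function $\tilde\beta_j$ is constant on the $2w$ slots around $t$. Since $\tilde\beta_j$ is at least as close to $\hat\beta_j$ as $\bar\beta_j$ is,
\[
hwJ^2/2\le\|\tilde\beta_j-\bar\beta_j\|^2\le4\|\hat\beta_j-\bar\beta_j\|^2 .
\]
Choose $u$ with $(1+\eta)^u\le w<(1+\eta)^{u+1}$. The corresponding grid point lies within $\eta w$ of $t$. Obtain $v_j$ by moving the jump to that point. Then $\|v_j-\bar\beta_j\|^2\le h\eta wJ^2$, and we sum over $j\in T$. The bound on $|v(k)|$ holds because $v_j$ takes only values of $\beta_j$.
\end{proof}

Together, the two lemmas show that with high probability
\begin{equation}\label{e:approx}
\|v-\bar\beta_T\|^2\le C(a+\eta e),\qquad a:=\eta d\log N\log(72R^2dN)+\ell+h .
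\end{equation}

We can now define the test for a pair $i\ne j$ in one cell. Let $V^i,V^j$ be the spaces of the two nodes. On a new batch, let $\bQ$ be the orthogonal projection of $\mathbb R^m$ onto the complement of all vectors
\[
\Big(\sum_{l\ne i,j}x_l^{(k)}v_l(k)\Big)_k,\qquad v\in V^i\cup V^j .
\]
Its rank $\nu$ is at least $m/2$ by \eqref{e:dim}. Let $X_i,X_j\in\mathbb R^m$ be the observations of the two nodes. We declare an edge if
\begin{equation}\label{e:test}
\nu^{-1}\big|\langle\bQ X_i,\bQ X_j\rangle\big|>\kappa/(2M^2).
\end{equation}

\begin{lemma}\label{l:test}
There is $\epsilon_0=\epsilon_0(M)>0$ such that the following holds for large $C_2$. Suppose that the cell is clean for $i$ and $j$ and that $\bT_{ij}^{(k)}$ is constant on it. Suppose also that, for each of the two nodes, its space contains $v$ with $\max_k|v(k)|^2\le2M^4$ and $\sum_k|\beta(k)-v(k)|^2\le\epsilon_0\kappa m$. Then the test \eqref{e:test} is correct with high probability.
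\end{lemma}

\begin{proof}
Let $\bB$ be the $2\times2$ submatrix of $\bT^{(k)}$ on $\{i,j\}$. It is constant on the cell. Put $f_i=(\sum_{l\ne i,j}\bT^{(k)}_{il}x^{(k)}_l)_k$, and define $f_j$ likewise. Subtract from each of them the approximation supplied by its $v$, which $\bQ$ annihilates. Then \eqref{e:chi} gives
\[
|\bQ f_i|^2+|\bQ f_j|^2\le C(\epsilon_0\kappa m+\ell).
\]
Condition on all nodes other than $i$ and $j$. This fixes $\bQ,f_i,f_j$. The pairs $(x_i^{(k)},x_j^{(k)})^T$ are then independent Gaussian vectors with means $-\bB^{-1}(f_i(k),f_j(k))^T$ and common covariance $\bB^{-1}$. In an orthonormal basis of the range of $\bQ$, the centered parts again form $\nu$ independent $N(0,\bB^{-1})$ pairs. Bernstein's inequality for their products, and the Gaussian tail bound for the cross terms, give
\[
\big|\nu^{-1}\langle\bQ X_i,\bQ X_j\rangle-(\bB^{-1})_{12}\big|\le C\big(\sqrt{\ell/m}+\epsilon_0\kappa\big)<\kappa/(2M^2).
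\]
Finally, $|(\bB^{-1})_{12}|=|\bT^{(k)}_{ij}|/\det\bB$ is zero for a non-edge and at least $\kappa/M^2$ for an edge.
\end{proof}

\subsection{Screening scheme}

Lemma~\ref{l:test} requires the missed mass $e$ to be a small fraction of $\kappa m$. A pilot on all nodes guarantees only $e\lesssim d\ell\log N+h$, which is too large near $d_0$. We therefore search repeatedly for missed neighbors, after projecting out those already found.

Given $T$ and $V$, take a new batch and cut the cell into $q$ equal consecutive \emph{parts}. Each part has $m'=m/q$ observations. In one part, let $\bQ$ project $\mathbb R^{m'}$ onto the orthogonal complement of $\{(\langle z_k,v(k)\rangle)_k:v\in V\}$. Let $\bZ$ be the data matrix of the nodes outside $T\cup\{i\}$. Solve the lasso problem
\begin{equation}\label{e:lasso}
\min_\alpha\ \tfrac12|\bQ y-\bQ\bZ\alpha|^2+\rho'\|\alpha\|_1,
\end{equation}
where $\rho'$ is a sufficiently large constant times $\sqrt{m'\ell}$. The $q$ solutions form a slot function $\hat g$ that is constant on each part. Its target is the function $g$ that equals $\beta_{T^c}$ at the first time of each part and is constant on that part.

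\begin{lemma}\label{l:search}
Suppose that the cell is clean and that the function $v$ of Lemma~\ref{l:grid} satisfies \eqref{e:approx}. Then with high probability
\[
\|\hat g-g\|^2\le Ca+C\Big(\eta+\frac1q+\frac{q\ell}{\kappa^2m}\Big)e .
\]
\end{lemma}

\begin{proof}
Fix a part and put $\bA=\bQ\bZ$. Since $q\le K$, the probability bounds below can be made simultaneous over the parts with constants independent of $q$. We first show that
\begin{equation}\label{e:RE}
|\bA\Delta|\ge c\sqrt{m'}\,|\Delta|-C\sqrt\ell\,\|\Delta\|_1\qquad\text{for all }\Delta .
\end{equation}
Let $u$ be a fixed unit vector. Then $|\bZ u|^2\le4Mm'$, except with probability $e^{-cm'}$. Next, condition on the nodes in $T$. This fixes $\bQ$, whose rank is at least $m'/2$ by \eqref{e:dim}. The entries of $\bZ u$ are then independent Gaussians with variances at least $1/M$. Write $\bZ u$ as $M^{-1/2}$ times a standard Gaussian vector plus an independent shift. A shift cannot increase the Gaussian measure of a centered ball. Hence $|\bA u|^2\ge m'/(8M)$, except with probability $e^{-cm'}$.

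Apply both bounds on a net of sufficiently small constant mesh for the unit vectors with at most $s_0=\lfloor cm'/\ell\rfloor$ nonzero entries. Such a net has at most $(Cp)^{s_0}$ points. For small $c$, we obtain $c\sqrt{m'}\le|\bA u|\le C\sqrt{m'}$ for all these unit vectors. Now split the entries of $\Delta$, in decreasing order of magnitude, into groups of size $s_0$. The norms of the groups after the first sum to at most $\|\Delta\|_1/\sqrt{s_0}$. This proves \eqref{e:RE}.

Put $\zeta_k=\langle z_k,\beta(k)-v(k)-g(k)\rangle$. On the part, we have $\bQ y=\bA g+\bQ\zeta+\bQ\varepsilon$. The $\zeta_k$ are independent centered Gaussians with bounded variances, so $|\zeta|^2\le Cm'$ there. Since $\varepsilon$ is independent of $\bA$, we also have $\|\bA^T\varepsilon\|_\infty\le\rho'/2$.

Let $s$ be the number of nodes outside $T$ that are adjacent to $i$ at some time in the cell. Then $s\le2d$ and $s\le e/(\kappa^2m)$. Let $\Delta$ be the value of $\hat g-g$ on the part. Comparing the objective in \eqref{e:lasso} at $\hat g$ and at $g$ gives
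\[
\tfrac14|\bA\Delta|^2+\tfrac12\rho'\|\Delta\|_1\le U:=|\zeta|^2+2\rho'\sqrt s\,|\Delta| .
\]
Put $w=\sqrt{m'}|\Delta|$. By \eqref{e:RE} and $|\zeta|^2\le Cm'$,
\[
w\le C\sqrt U+CU/\sqrt{m'}\le C|\zeta|+C(s\ell)^{1/4}\sqrt w+C\sqrt{s\ell/m'}\,w .
\]
The last coefficient is at most $1/2$, because $m'$ is a large multiple of $d\ell$. Therefore $w^2\le C(|\zeta|^2+s\ell)$. Summing over the parts yields
\[
\|\hat g-g\|^2\le C\sum_k\zeta_k^2+Cqs\ell .
\]
For $j\notin T$, the functions $\beta_j$ and $g_j$ differ on at most one part. Hence $\sum_k|\beta_{T^c}(k)-g(k)|^2\le4M^2e/q$. By \eqref{e:slot}, \eqref{e:chi} and \eqref{e:approx}, we conclude that $\sum_k\zeta_k^2\le C(a+\eta e+e/q)$. The lemma follows.
\end{proof}

An edge that appears just before the end of a cell cannot be detected from that cell. For this reason, nearby cells share what they find. In each cell $I$, let $A_I$ consist of the $2d$ nodes $j\notin T_I\cup\{i\}$ with the largest $\|\hat g_j\|$, or of all such nodes if there are fewer. Then update all cells simultaneously:
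\begin{equation}\label{e:update}
T_I\leftarrow\bigcup\{T_{I'}\cup A_{I'}:\ I'\text{ is at most two cells away from }I\}.
\end{equation}

\begin{lemma}\label{l:share}
After the update, every cell satisfies $e_I(T_I)\le20M^2\max\|\hat g-g\|^2$, where the maximum is over the clean cells. The same holds if all the sets $T_I$ were empty and $(\hat g,g)$ is replaced by $(\hat\beta,\bar\beta)$, with $\hat\beta$ the pilot on all nodes other than $i$.
\end{lemma}

\begin{proof}
In a clean cell, $g$ has at most $2d$ nonzero coordinates. By the choice of $A=A_I$,
\[
\|g_{A^c}\|\le\|\hat g_A-g\|\le\|\hat g_A-\hat g\|+\|\hat g-g\|\le2\|\hat g-g\| .
\]
Now let $I$ be any cell and let $j$ lie outside its updated set. Choose $k\in I$ maximizing $|\bT^{(k)}_{ij}|$. By (iii), this entry keeps the same value on the two cells before $I$ or on the two cells after $I$. The entry $\bT_{ii}$ changes at most once on those two cells, so one of them, say $I'$, is clean. We have $j\notin T_{I'}\cup A_{I'}$, and $m(\bT^{(k)}_{ij})^2\le M^2\|g_j\|^2$ in the cell $I'$. Sum over $j$ and over the at most five choices of $I'$. The second assertion has the same proof.
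\end{proof}

The complete method is listed below. It is run in every cell, whether clean or not.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1:} Projection method for fused multiple graphical models
\smallskip\hrule
\begin{enumerate}
\item For each node and cell, compute the pilot \eqref{e:pilot} on all other nodes. Starting from empty sets, apply \eqref{e:update} with $\hat g=\hat\beta$.
\item Repeat $R$ times, for each node and cell. On a new batch, compute the pilot on $T_I$ and its space $V$. On another new batch, solve \eqref{e:lasso}. Then apply \eqref{e:update}.
\item On a new batch, compute the pilots and spaces for the final sets $T_I$.
\item On the last batch, apply the test \eqref{e:test} to every pair in every cell.
\item For each time $k$ and each pair, output the majority decision of the five consecutive cells nearest to $k$.
\end{enumerate}
\hrule\medskip

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
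The algorithm uses $2R+3$ batches. Each $T_I$ is a union of sets of size at most $2d$, taken from at most $R+1$ stages and $4R+5$ cells. Hence $|T_I|\le36R^2d$, as required for \eqref{e:dim}. The probabilistic lemmas are applied at most $p^2K$ times. So all their conclusions hold together with probability at least $1-1/(pK)$, and we work on this event.

Fix a node, and let $E_t$ be the largest missed mass over all cells after $t$ rounds of Step~2. Lemmas~\ref{l:pilot} and~\ref{l:share} give $E_0\le C(d\ell\log N+h)$. Lemmas~\ref{l:search} and~\ref{l:share} give
\[
E_{t+1}\le C_3a+C_3\Big(\eta+\frac1q+\frac{q\ell}{\kappa^2m}\Big)E_t,
\]
where $C_3$ depends only on $M$. Choose $q\ge6C_3$. For large $C_2$, the coefficient of $E_t$ is at most $1/2$. Therefore $E_R\le2^{-R}E_0+2C_3a$. The definitions of $\eta,m,N$ and $R$ show that
\[
\frac a{\kappa m}\le\frac{C'\tau^5d^2}{\kappa m^2}+\frac\ell{\kappa m}+\frac1{\kappa N}\le\frac{C'}{C_2}+\frac1{C_1},
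\qquad
\frac{2^{-R}d\ell\log N}{\kappa m}\le\frac{\ell\log N}{\tau\kappa^2m}\le\frac{C'}{C_2}.
\]
By \eqref{e:slot} and \eqref{e:approx}, the space computed in Step~3 contains, in each clean cell, a function $v$ bounded as in Lemma~\ref{l:grid} with
\[
\sum_k|\beta(k)-v(k)|^2\le C(a+E_R)\le\Big(\frac C{C_1}+\frac{C'}{C_2}\Big)\kappa m .
\]
Choose $C_1$ and then $C_2$ so that this is at most $\epsilon_0\kappa m$.

Now suppose that $\bT_{ij}$ is constant within distance $L/4$ of $k$. The five cells used in Step~5 lie within this distance. Each of $\bT_{ii}$ and $\bT_{jj}$ changes at most once on them, so at least three of the cells are clean for both nodes. By Lemma~\ref{l:test}, those three tests are correct, and so is the majority.

Finally, the algorithm computes polynomially many projections, one-jump fits and convex programs of polynomial size. It suffices to solve \eqref{e:pilot} and \eqref{e:lasso} to additive accuracy $1$, which changes only the constants. Hence the running time is polynomial.
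\end{proof}

\section{Conclusion}\label{s:concl}

We have identified the limit of the entrywise pooling on which the fused multiple graphical lasso is based. Up to powers of $\log(1/\kappa)$, an edge shared by $L$ adjacent graphs is worth $L$ samples of a fixed graph if and only if the degree is at most $\kappa^{-3/2}\log p$. Below this degree, the rate is attained in polynomial time from one sample per graph. Above it, uncertainty about when the other edges change defeats every estimator at that rate.

Several questions remain open. The order of $L^*$ above the critical degree is known only within the bounds \eqref{e:both}. We do not know whether the factor $R$ in \eqref{e:up}, which comes from using new batches in each screening round, is necessary. It is also open how much of the subcritical range the convex FMGL estimator itself can reach.

\end{document}
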